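# A Short Proof of Local Convergence for SQP with Trajectory Sensitivities under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential quadratic programming with trajectory sensitivities (SQP-TS) solves trajectory optimization problems by linearizing the input-to-state map inside a fixed trust region. Wu, Fisher and Smith state that, for linear input constraints, it converges locally under the standard regularity conditions. We show that this statement is false as printed: on a problem with a strongly convex reduced cost, the method cycles for every small trust-region radius. We then give a short proof of a corrected theorem. It assumes in addition that the first subproblem is feasible, and that the curvature of the cost along the active constraints is less than twice that of the model. The proof uses Taylor's formula and one comparison point. It covers any trust-region norm, gives one neighborhood for all small radii, and shows that the cost gap contracts at each step from a feasible input. The curvature condition is necessary for this contraction, and it holds whenever the contraction estimate on which the original proof rests is valid.**

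## I. Introduction

Trajectory optimization with nonlinear dynamics leads to nonconvex programs, which are often solved through a sequence of convex quadratic models. In the SQP-TS algorithm of Wu, Fisher and Smith [1], each iteration simulates the system, linearizes the trajectory with respect to the inputs, and minimizes the resulting model in a trust region of fixed radius. Their main result [1, Theorem 4] asserts local convergence when the inequality constraints are linear in the inputs. The work is also included in the thesis [2]; our comments concern the version in [1].

SQP-TS is a Gauss–Newton method, and such methods can be repelled by a minimizer with a large residual [3, Ch. 10]. For full steps, the exact local rate of convergence or divergence is known, including in the constrained case; see Messerer, Baumgärtner and Diehl [4]. Salzo and Villa [5] treat a fixed convex penalty under a small-residual condition. Full-step results apply where the trust region is inactive, and that neighborhood shrinks with the radius. The statement in [1] asks for one neighborhood that serves all small radii. Wright and Tenny [6] analyze a feasible trust-region SQP method with the cost as merit function, but their method can reject steps and change the radius. We know of no earlier valid proof of the fixed-radius statement.

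In this paper, we show that [1, Theorem 4] is false under its printed hypotheses, so it cannot be proved in that form. We add a curvature condition and feasibility of the first subproblem, and prove its conclusion directly. The argument in [1] uses Robinson's active-set theorem, the inverse of a KKT matrix, two contraction estimates, a formula for the truncated step, and separate arguments on an annulus and an inner ball. Ours needs none of these. It compares the computed step with a short step toward the minimizer, and obtains one inequality that holds whichever constraints are active at that step.

The ingredients are classical. The curvature condition is the usual stability condition for full Gauss–Newton steps [4]. Comparison with a point on the segment to a minimizer is standard in convex optimization, as in [7]. We also use the Finsler–Debreu lemma on quadratic forms [8], whose short proof is included. An error measure that is linear across the constraints and quadratic along them, as ours is, appears in Bai and Mei [9].

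This paper provides (i) a counterexample to the printed theorem, (ii) a short proof of the corrected theorem, with a linear rate, and (iii) a converse showing that the curvature condition is necessary both for our cost contraction and for the intermediate estimate [1, Corollary 3].

## II. Preliminaries

Fix an initial state and a horizon $T$ for the system $x^{k+1}=g(x^k,u^k)$, where $g$ is $C^2$. Let $x\in\mathbb R^{nT}$ and $u\in\mathbb R^{mT}$ collect the states and inputs. Then $x=G(u)$ for a $C^2$ map $G$, whose derivative $G'$ is the matrix of trajectory sensitivities. The problem in [1, Theorem 4] is

$$\min_{x,u}\ J(x,u)\quad\text{s.t.}\quad x=G(u),\quad Mu\le 0, \tag{1}$$

where

$$J(x,u)=\tfrac12(x-x_r)^\intercal Q(x-x_r)+\tfrac12(u-u_r)^\intercal R(u-u_r)$$

and $Q,R$ are symmetric positive definite.

### A. Notation

We write $U=\{u:Mu\le0\}$ and denote the rows of $M$ by $M_i$. The symbol $\|\cdot\|$ denotes any fixed norm on the inputs. In particular, it may be the infinity norm used in the simulations of [1].

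### B. SQP-TS Algorithm

Given a radius $\Delta>0$, the algorithm sets $u_{s+1}=u_s+d$, where $d$ solves

$$\begin{aligned}\min_d\quad &J\big(G(u_s)+G'(u_s)d,\ u_s+d\big)\\ \text{s.t.}\quad &u_s+d\in U,\quad \|d\|\le\Delta .\end{aligned}\tag{2}$$

The objective is strictly convex and the feasible set is compact and convex. Hence (2) has a unique solution whenever it is feasible. Once $u_s\in U$, the step $d=0$ is feasible. The whole sequence is therefore defined exactly when $\operatorname{dist}(u_0,U)\le\Delta$.

## III. Reformulation

### A. Reduced Problem

Let $(x^*,u^*)$ be a local minimizer of (1), and define

$$\varphi(u)=J(G(u),u)-J(x^*,u^*),$$

$$A=\nabla^2\varphi(u^*),\qquad B(u)=G'(u)^\intercal QG'(u)+R .$$

Up to a constant, the objective of (2) at $u_s=u$ is the model

$$\nabla\varphi(u)^\intercal d+\tfrac12 d^\intercal B(u)d. \tag{3}$$

Let $I=\{i:M_iu^*=0\}$ be the active set, and let

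$$Z=\{z:M_iz=0\text{ for all }i\in I\}.$$

**Assumption 1.** The rows $M_i$, $i\in I$, are linearly independent,

$$\nabla\varphi(u^*)=-\sum_{i\in I}\lambda_iM_i^\intercal\quad\text{with all }\lambda_i>0, \tag{4}$$

and $z^\intercal Az>0$ for all nonzero $z\in Z$.

These are the hypotheses of [1], written with the states eliminated: linear independence of the active constraints, strict complementarity, and second-order sufficiency. Indeed, the constraint $x-G(u)=0$ has the identity as its $x$-derivative, and its multiplier is $-Q(x^*-x_r)$. The tangent vectors to the active constraints are $(G'(u^*)z,z)$ with $z\in Z$. On such a vector the Hessian form of the Lagrangian equals $z^\intercal Az$, since

$$A=B(u^*)+\sum_j\,[Q(x^*-x_r)]_j\,\nabla^2G_j(u^*). \tag{5}$$

### B. The Original Statement

Theorem 4 of [1] asserts that, under Assumption 1, there are $\bar r,\bar\Delta>0$ such that $u_s\to u^*$ whenever $0<\Delta<\bar\Delta$ and $\|u_0-u^*\|\le\bar r$.

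Its proof uses the full-step point $\hat u=u+d$, where $d$ minimizes (3) subject only to $u+d\in u^*+Z$. Corollary 3 of [1] asserts that, for some $\hat r>0$ and $k\in(0,1)$,

$$\|\hat u-u^*\|\le k\|u-u^*\|\quad\text{whenever }\|u-u^*\|<\hat r. \tag{6}$$

The theorem also states that $\bar r>\hat r$. Since (6) remains true when $\hat r$ is decreased, this clause can be met by the choice of $\hat r$.

## IV. Counterexamples

### A. Cycling for Every Small Radius

Take $T=1$, $x^0=0$, $u=(\alpha,\beta)$ and $g(x,u)=x+\alpha^2$. Impose $\beta\le0$, use any $\ell_p$ norm with $1\le p\le\infty$, and let

$$J=\tfrac12\big((x+1)^2+\alpha^2+(\beta-1)^2\big).$$

The unique minimizer is $u^*=0$, and

$$\varphi=\tfrac12\alpha^4+\tfrac32\alpha^2+\tfrac12\beta^2-\beta,\qquad B=\operatorname{diag}(1+4\alpha^2,\,1).$$

The function $\varphi$ is strongly convex, and the constraint is active with multiplier $1$. Thus Assumption 1 holds.

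Let $0<\Delta\le4/5$ and $u=(\alpha,0)$ with $|\alpha|=\Delta/2$. The solution of (2) has $d_2=0$, because replacing a negative $d_2$ by zero lowers (3) and does not increase $\|d\|$. Without the trust region, the best $d_1$ would be

$$-\alpha\,\frac{3+2\alpha^2}{1+4\alpha^2}.$$

Since $\alpha^2\le1/6$, this has magnitude at least $2|\alpha|=\Delta$. The constrained solution is therefore $d_1=-2\alpha$. Starting from $u_0=(\Delta/2,0)$, we obtain

$$u_s=\big((-1)^s\Delta/2,\ 0\big)\quad\text{for all }s.$$

As $\Delta$ can be arbitrarily small, no choice of $\bar r$ and $\bar\Delta$ makes [1, Theorem 4] true for this problem.

Estimate (6) fails too, since $\hat u=(-2\alpha+O(\alpha^3),0)$. The gap in [1] lies in the two multiplier terms of its equation (19). They are in general of first order in the error, so shrinking the neighborhood does not make their coefficient small.

Even where (6) holds, a different argument is needed. Equation (27) of [1] identifies the trust-region step with a multiple of the full step, which is not valid in general. For example, take $B$ equal to the identity, no input constraints, and the infinity norm. A full step $(2\Delta,\Delta)$ then becomes $(\Delta,\Delta)$.

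### B. Initialization

In the same example, the first subproblem is infeasible if $u_0=(0,\beta)$ with $\beta>\Delta$. The condition $\operatorname{dist}(u_0,U)\le\Delta$ therefore cannot be omitted.

Nor can the clause $\bar r>\hat r$ be required for every radius on which (6) holds. Take a scalar input $u\le0$ with $G(u)=u^2$, $Q=R=1$, $x_r=2$ and $u_r=1$. Then $\varphi'(u)=2u^3-3u-1$, and Assumption 1 holds at $u^*=0$ with $Z=\{0\}$. Thus $\hat u=0$, and (6) holds for every $\hat r$. However, $\varphi'(-1)=0$, so the algorithm started at $-1$ never moves.

## V. Convergence Analysis

The following condition excludes the cycle in Section IV.A.

**Assumption 2.** $z^\intercal Az<2\,z^\intercal B(u^*)z$ for all nonzero $z\in Z$.

By (5), it holds if the dynamics are affine, or if the tracking error $x^*-x_r$ is small enough relative to the curvature of $G$.

In Lemma 1 and in all proofs, we translate the inputs so that $u^*=0$. The translated set $U$ is convex, contains $0$, and satisfies $M_iu\le0$ for $u\in U$ and $i\in I$. Define the seminorm

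$$\sigma(z)=\sum_{i\in I}\lambda_i|M_iz| .$$

It vanishes exactly on $Z$. By (4), $\nabla\varphi(0)^\intercal u=\sigma(u)$ for all $u\in U$. We first record three Taylor estimates, which do not involve the algorithm.

**Lemma 1.** *Under Assumptions 1 and 2, there are $a\in(0,1)$ and $K,\rho>0$ such that, for all $u,v\in U$ of norm at most $\rho$, with $d=v-u$ and $p=\nabla\varphi(u)+B(u)d$,*

$$\varphi(u)\ge a\big(\sigma(u)+\|u\|^2\big), \tag{7}$$

$$\nabla\varphi(u)^\intercal u\ge a\,\varphi(u), \tag{8}$$

$$\varphi(v)-\varphi(u)\le p^\intercal d-a\|d\|^2+K\sigma(d)^2. \tag{9}$$

*Proof.* Let $W$ be $A$ or $B(0)-\tfrac12A$. Both are positive definite on $Z$. Hence the open sets $\{z:z^\intercal Wz+K\sigma(z)^2>0\}$, which increase with $K$, cover the unit sphere. By compactness and homogeneity, there are $c,K>0$ such that, for both choices of $W$ and all $z$,

$$z^\intercal Wz\ge c\|z\|^2-K\sigma(z)^2. \tag{10}$$

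For $u\in U$, Taylor's formula gives

$$\begin{aligned}\varphi(u)&=\sigma(u)+\tfrac12u^\intercal Au+o(\|u\|^2),\\ \nabla\varphi(u)^\intercal u&=\sigma(u)+u^\intercal Au+o(\|u\|^2).\end{aligned}$$

Near $0$ we have $K\sigma(u)\le\tfrac12$, so by (10) both quantities are at least $\tfrac12\sigma(u)+\tfrac c4\|u\|^2$. The first is also $O(\sigma(u)+\|u\|^2)$. This proves (7) and (8) for small $a$.

Finally, for some $\xi$ between $u$ and $v$,

$$\varphi(v)-\varphi(u)=p^\intercal d-d^\intercal\big(B(u)-\tfrac12\nabla^2\varphi(\xi)\big)d .$$

The matrix in parentheses tends to $B(0)-\tfrac12A$ as $u,v\to0$. Thus (10) gives (9) for $a\le c/2$ and small $\rho$. □

The corrected convergence theorem follows.

**Theorem 2.** *Under Assumptions 1 and 2, there are $\bar r,\bar\Delta,\gamma>0$, with $\gamma\bar\Delta<1$, for which the following holds. Let $0<\Delta<\bar\Delta$ and $\|u_0-u^*\|\le\bar r$, and suppose that the first subproblem (2) is feasible. Then $u_s\to u^*$. Moreover,*

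$$0\le\varphi(u_{s+1})\le(1-\gamma\Delta)\,\varphi(u_s) \tag{11}$$

*for all $s\ge1$, and also for $s=0$ if $u_0\in U$.*

*Proof.* Let $0<r\le\min\{1,\rho/2\}$, to be fixed below. Take $0<\Delta\le r^2$ and put $t=\Delta/r$, so that $t\le1$ and $t^2\le\Delta$. Let $u\in U$ with $\|u\|\le r$, and let $v=u+d$ be the next iterate. Then $\|v\|\le2r\le\rho$, so Lemma 1 applies. The constants $L_1,L_2,L$ below do not depend on $r$, $\Delta$ or $u$.

The step $-tu$ is feasible in (2), because $(1-t)u\in U$ and $t\|u\|\le\Delta$. Since $p$ is the gradient of the model (3) at its minimizer $d$ over a convex set, $p^\intercal(-tu-d)\ge0$. By (8) and Young's inequality,

$$\begin{aligned}p^\intercal d&\le-t\,\nabla\varphi(u)^\intercal u-t\,d^\intercal B(u)u\\ &\le-at\,\varphi(u)+a\|d\|^2+L_1t^2\|u\|^2 .\end{aligned}$$

Substituting this into (9) gives

$$\varphi(v)-\varphi(u)\le-at\,\varphi(u)+L_1\Delta\|u\|^2+K\sigma(d)^2 .$$

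By (7) and the trust-region constraint,

$$\|u\|^2\le\frac{\varphi(u)}a,\qquad \sigma(d)\le\sigma(u)+\sigma(v)\le\frac{\varphi(u)+\varphi(v)}a,\qquad \sigma(d)\le L_2\Delta .$$

Using each bound on $\sigma(d)$ once, we obtain

$$\varphi(v)-\varphi(u)\le-\frac ar\,\Delta\,\varphi(u)+L\Delta\big(\varphi(u)+\varphi(v)\big).$$

Now fix $r$ so small that $\gamma:=a/(3r)\ge L$. Then $\gamma\Delta\le ar/3<1$, and since $\varphi(u),\varphi(v)\ge0$,

$$(1-\gamma\Delta)\varphi(v)\le(1-2\gamma\Delta)\varphi(u)\le(1-\gamma\Delta)^2\varphi(u).$$

This is (11) for the step from $u$ to $v$.

To iterate, let $\Omega=\{u\in U:\|u\|\le r,\ \varphi(u)\le ar^2\}$. If $u\in\Omega$, then $a\|v\|^2\le\varphi(v)\le\varphi(u)\le ar^2$, so $v\in\Omega$. Choose $\bar r>0$ so that $\Omega$ contains every point of $U$ of norm at most $2\bar r$, and set $\bar\Delta=\min\{r^2,\bar r\}$. Then $u_1\in\Omega$, and $u_0\in\Omega$ if $u_0\in U$. Hence (11) holds as stated, and $a\|u_s\|^2\le\varphi(u_s)\to0$. □

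This completes the convergence proof. The next result is not used in it, and serves to justify the added curvature condition. It is the standard linearization of a full Gauss–Newton step; compare [4].

**Proposition 3.** *Suppose that Assumption 1 holds and Assumption 2 fails. Then (6) fails for every $\hat r>0$ and $k<1$. Moreover, for every $\Delta>0$ and $\theta<1$, there are $u_0\in U$ arbitrarily close to $u^*$ with $\varphi(u_1)>\theta\varphi(u_0)$.*

*Proof.* Let $\mu\ge2$ be the maximum of $z^\intercal Az/z^\intercal B(0)z$ over nonzero $z\in Z$, and let $z$ attain it. Then $y^\intercal Az=\mu\,y^\intercal B(0)z$ for all $y\in Z$.

Put $u=\tau z$ and let $\tau\downarrow0$. For small $\tau$ we have $u\in U$. For each $y\in Z$, (4) gives $y^\intercal\nabla\varphi(0)=0$, so

$$y^\intercal\nabla\varphi(u)=\tau y^\intercal Az+o(\tau)=\mu\,y^\intercal B(u)u+o(\tau).$$

The point $\hat u\in Z$ is characterized by the orthogonality of $\hat p=\nabla\varphi(u)+B(u)(\hat u-u)$ to $Z$. Therefore $y^\intercal B(u)(\hat u-u+\mu u)=o(\tau)$ for each $y\in Z$. Since $B(u)\succeq R\succ0$,

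$$\hat u=(1-\mu)u+o(\tau).$$

On $Z$ we have $\varphi(y)=\tfrac12y^\intercal Ay+o(\|y\|^2)$. Thus $\varphi(u)>0$ for small $\tau$, and

$$\frac{\|\hat u\|}{\|u\|}\to\mu-1\ge1,\qquad \frac{\varphi(\hat u)}{\varphi(u)}\to(\mu-1)^2\ge1 .$$

The first limit rules out (6).

For the second claim, it remains to check that $\hat u$ is the next iterate from $u$ when $\tau$ is small. Since $\hat p\perp Z$, we can write $\hat p=-\sum_{i\in I}\hat\lambda_iM_i^\intercal$. As $\hat p\to\nabla\varphi(0)$, linear independence gives $\hat\lambda_i\to\lambda_i>0$. The other input constraints and the trust-region constraint are slack for small $\tau$. Hence $\hat u-u$ satisfies the KKT conditions of the convex program (2) and is its solution. □

**Corollary 4.** *If Assumption 1 and estimate (6) hold, then so do all conclusions of Theorem 2, and the radius in (6) can be chosen with $\hat r<\bar r$.*

*Proof.* Proposition 3 shows that Assumption 2 holds. Apply Theorem 2, and then decrease $\hat r$. □

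*Remark 5.* One could read [1, Theorem 4] as assuming the conclusion (6) of [1, Corollary 3], and as referring only to runs whose iterates exist. Corollary 4 proves the theorem in full under that reading. If only the printed hypotheses are assumed, Section IV.A disproves it.

## VI. Conclusion

The standard regularity conditions do not guarantee local convergence of SQP-TS with a fixed trust region, however small its radius. For linear input constraints, convergence follows once the curvature condition holds and the first subproblem is feasible. A comparison with one step toward the minimizer then contracts the cost gap, in a neighborhood independent of the radius.

The curvature condition is necessary for this contraction. We do not claim that it is necessary for convergence alone. In particular, the borderline case $\mu=2$ in the proof of Proposition 3 is not settled here. Nonlinear inequality constraints are outside the scope of this paper, as they are of [1, Theorem 4].
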